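\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\width}{\operatorname{width}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\PG}{\mathbb{P}_G}
\newcommand{\LG}{\mathcal{L}_G}
\newcommand{\hO}{\widehat{\Omega}}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\tO}{\widetilde{\Omega}}

\begin{document}

\title{\bf Limits of non-iterative graphical model estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Maximum likelihood estimates in non-decomposable Gaussian graphical models are computed by iterating until convergence. Non-iterative estimators, which finish in a number of steps fixed by the graph, have recently been proposed as a substitute. We ask whether any such estimator can come within a constant of the maximal log-likelihood for every positive definite sample covariance matrix, working with exact real numbers and without a rounding operation. First, with arithmetic and comparisons this is possible if and only if the graph is decomposable. Second, with square roots it is possible for every graph of treewidth at most two, to any prescribed accuracy and in polynomially many operations. Third, and this is the main result, it is impossible for certain planar graphs of treewidth three on $p$ vertices, even with all radicals, exponentials, logarithms and roots of polynomials of degree up to $2^{cp}$. The same holds for large square grids with degrees up to $2^{c\sqrt{p}}$. The worst-case shortfall grows at least like the logarithm of the condition number. Fourth, on these graphs each such estimator has unbounded worst-case excess Kullback--Leibler loss at every sample size when the graph may be misspecified, although the maximum likelihood estimator is uniformly consistent. In contrast, for Gaussian data from a correctly specified graph, a fixed number of steps suffices with high probability once the sample size reaches the largest clique size of a decomposable cover.
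\end{abstract}

\section{Introduction} \label{sec:intro}

Fitting a covariance matrix whose inverse has a prescribed pattern of zeros is a basic task in multivariate analysis \citep{Dempster:1972, Lauritzen:1996}. Let $G$ be a graph on $p$ vertices and let $S$ be a sample covariance matrix. The Gaussian maximum likelihood estimator (MLE) of the concentration matrix minimizes
$$
\ell_S(\Omega) = \tr(S\Omega) - \log\det\Omega
$$
over positive definite matrices $\Omega$ which vanish at the non-edges of $G$. For decomposable $G$ the minimizer has an explicit formula. For other graphs one uses iterative proportional fitting (IPF) and its descendants \citep{Speed:Kiiveri:1986, Hojsgaard:Lauritzen:2024}, or Newton's method \citep{DVR:2008, ZFS:2018}. The number of repetitions then depends on the data.

\citet{KRRZ:2024} proposed to do away with these repetitions. Their constrained Cholesky approach (CCA) fits a decomposable cover of $G$ and then corrects the fill-in entries of the Cholesky factor in one pass. For an arbitrary graph, it returns a positive definite matrix with the required zeros after a number of steps known in advance, and in their simulations it is about as accurate as the MLE. This raises a question about all methods of this kind. {\it Can a non-iterative method be guaranteed to deliver what IPF delivers, at least roughly?} We study a weak form of this guarantee: $\ell_S$ should exceed its minimum by at most a constant, for all positive definite $S$. The constant and the number of steps may depend on $G$ in any way.

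The algebraic theory of the MLE does not settle the question. The MLE is a rational function of $S$ exactly when $G$ is decomposable \citep{Sturmfels:Uhler:2010}, and it has algebraic degree five for the four-cycle \citep{DSS:2009}; see \citet{Metya:2026} for recent degree formulas. Galois theory has been used to exclude exact solutions of other optimization problems by \citet{Bajaj:1988}, and by \citet{BDEG:2015}, whose computation trees with radicals and polynomial roots are close to the model used here. All of this concerns {\it exact} solutions, and a function of high degree may be easy to approximate. For two-way tables, where IPF is matrix scaling, the margins can be matched to any given accuracy in a number of steps that does not depend on the entries \citep{LSW:2000}. We shall see that Gaussian cycles of any length also admit a non-iterative approximation.

Our results locate the boundary in terms of treewidth. If only arithmetic and comparisons are used, as in CCA, the guarantee is attainable precisely for decomposable graphs (Theorem \ref{thm:arith}). In particular, approximate covariance selection has no strongly polynomial algorithm in this model. With square roots it becomes attainable for all graphs of treewidth two (Theorem \ref{thm:two}). At treewidth three it can fail even when all radicals, exponentials, logarithms and eigendecompositions of exponentially large matrices cost one step each (Theorem \ref{thm:main}). The failure extends to all large square grids, and to all graphs of bounded degree and sufficiently large treewidth. No complexity-theoretic hypothesis is involved. Finally, Theorem \ref{thm:stat} gives the statistical meaning of these results. Sampling noise does not remove the obstruction, but a correctly specified graph does. The distinction matters when $G$ is chosen by thresholding or for convenience.

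The main construction makes a treewidth three completion problem long and thin in a direction whose slope cannot be written in closed form. Even a crude approximation to the MLE reveals this slope in the limit. Two earlier ideas are relevant here. Linear matrix inequalities with rational coefficients can have only irrational solutions \citep{Scheiderer:2016}. Also, \citet{Tanigawa:2017} found the same three regimes for a different quantity: the singularity degree of matrix completion is at most one exactly for decomposable graphs, is at most two for treewidth two, and is unbounded for treewidth three. An additional difficulty in our setting is that the estimator sees all of $S$, and so already holds one positive definite completion.

Section \ref{sec:prelim} fixes notation and defines non-iterative estimators. Section \ref{sec:main} states the three computational theorems and applies them to cycles, grids and graphs of bounded degree. Section \ref{sec:stat} treats random samples. Proofs are collected in the Supplemental Materials.

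\section{Preliminaries} \label{sec:prelim}

\subsection{Decomposable covers, treewidth and induced minors}

Let $G=(V,E)$ be a simple graph with $|V|=p$. It is {\it decomposable} if it has no chordless cycle of length four or more; we do not require connectedness. A {\it decomposable cover} of $G$ is a decomposable graph on $V$ containing $E$. The {\it treewidth} of $G$ is one less than the smallest possible size of the largest clique in such a cover. We use the completion theorem of \citet{GJSW:1984}: a partial matrix specified on the diagonal and the edges of a decomposable graph has a positive semidefinite completion if and only if all its clique submatrices are positive semidefinite.

\begin{definition} (Induced minor)
An induced model of a graph $H$ in $G$ is a family of disjoint, non-empty, connected vertex sets $B_i \subseteq V$, one for each vertex $i$ of $H$, such that for $i \ne j$ an edge of $G$ joins $B_i$ to $B_j$ if and only if $ij$ is an edge of $H$. If such a model exists, $H$ is an induced minor of $G$.
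\end{definition}

\subsection{The completion set and the likelihood gap}

Let $\LG$ be the space of symmetric matrices whose off-diagonal entries vanish outside $E$, and let $\PG$ be the set of its positive definite elements. The orthogonal complement $\LG^\perp$ consists of the symmetric matrices vanishing on the diagonal and on $E$. The {\it completion set} of $S$ is the compact convex set
$$
\mathcal{F}_G(S) = \{ X \succeq 0 : X - S \in \LG^\perp \}.
$$
If this set contains a positive definite matrix, then $\ell_S$ has a unique minimizer $\hO$ over $\PG$. It is the only element of $\PG$ whose inverse lies in $\mathcal{F}_G(S)$, and $\hS = \hO^{-1}$ maximizes the determinant over $\mathcal{F}_G(S)$ \citep{Dempster:1972, GJSW:1984}. For $\Omega \in \PG$ we have $\tr(S\Omega) = \tr(\hS\Omega)$, so the {\it likelihood gap} satisfies
\begin{equation} \label{eq:gap}
\gap(\Omega; S) := \ell_S(\Omega) - \ell_S(\hO) = \sum_{i=1}^p \psi(\lambda_i), \qquad \psi(\lambda) = \lambda - 1 - \log \lambda,
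\end{equation}
where $\lambda_1, \ldots, \lambda_p$ are the eigenvalues of $\hS\Omega$. This is twice the Kullback--Leibler divergence $KL(N(0,\hS) \,\|\, N(0,\Omega^{-1}))$. For fixed $p$, a bounded gap means only that $\Omega$ lies between two constant multiples of $\hO$.

\subsection{Non-iterative estimators}

A {\it program} is a finite tree of instructions acting on real registers. Initially the registers hold the input and finitely many arbitrary real constants. An instruction either branches on the sign of a register or fills a new register by an allowed operation. A leaf returns a list of registers. The {\it length} of the program is the depth of the tree.

\begin{definition} (Arithmetic and closed-form programs) \label{def:program}
A program is arithmetic if it uses only $+,-,\times,\div$. It is a closed-form program of degree $D$ if it may also use $\exp$, $\log$, $\arctan$, the sine function on $[-1,1]$, and the $j^{th}$ smallest real root of any non-zero polynomial of degree at most $D$ whose coefficients are registers.
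\end{definition}

An estimator $\tO$ is called arithmetic, or closed-form of degree $D$, if such a program computes it from all the entries of $S$. The program may be tailored to $G$. We set the gap to $\infty$ if an operation is undefined or the output is not in $\PG$. Writing $\operatorname{cond}(S)$ for the ratio of the extreme eigenvalues of $S$, we put
$$
\Gap(\tO, \kappa) = \sup \left\{ \gap(\tO(S); S) : S \succ 0, \; \operatorname{cond}(S) \le \kappa \right\}.
$$
As a benchmark, the estimator $\operatorname{diag}(1/S_{11}, \ldots, 1/S_{pp})$, which ignores every edge, has gap at most $\sum_i \log S_{ii} - \log\det S \le p \log \kappa$.

\begin{remark}
CCA is arithmetic, since its square roots cancel when the Cholesky factor is written as a unit triangular matrix times a diagonal matrix. It remains arithmetic if the ordering is chosen by comparing rational functions of $S$, or if a fixed number of IPF sweeps is appended. Closed-form programs of degree $D$ can also take all radicals and real powers, and diagonalize symmetric matrices of order at most $D$. For $D \ge p$ they can perform exact line searches on $\ell_S$. Rounding to an integer, and periodic functions of unbounded arguments, are outside the model.
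\end{remark}

\section{Approximating the likelihood without iteration} \label{sec:main}

\subsection{Arithmetic estimators}

Remark 1 of \citet{KRRZ:2024} singles out decomposable graphs as the natural limit for explicit estimation. For arithmetic estimators this limit persists when an arbitrarily large constant error is tolerated (proof in Supplemental Section B).

\begin{thm}[Arithmetic estimators] \label{thm:arith}
A graph $G$ admits an arithmetic estimator with $\sup_\kappa \Gap(\tO,\kappa) < \infty$ if and only if it is decomposable. For every non-decomposable $G$ the following hold as $\kappa \to \infty$.
\begin{enumerate}[(a)]
\item Each arithmetic estimator satisfies $\Gap(\tO,\kappa) \ge \frac12 \log \kappa - O(1)$.
\item The shortest arithmetic program with $\Gap(\tO,\kappa) \le 1$ has length of exact order $\log\log\kappa$, with constants depending on $G$.
\end{enumerate}
\end{thm}

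\subsection{Methodology: midpoint completion for treewidth two} \label{sec:midpoint}

The obstruction behind Theorem \ref{thm:arith} is a missing square root, and for treewidth two there is no other. The estimator has two steps.

\medskip
\noindent
\underline{\bf Step I:} Rescale $S$ to a correlation matrix, and choose an edge-maximal decomposable cover of $G$ with cliques of size at most three. Visit the added edges one at a time. For each, compute the interval of values that its entry can take in a positive semidefinite completion, given the entries fixed so far, and fix the entry at the midpoint. Let $X$ be the maximum determinant completion of the resulting partial matrix, which is explicit because the cover is decomposable. The intervals are found by the angle calculus of \citet{BJT:1993} and \citet{Laurent:1997}.

\medskip
\noindent
\underline{\bf Step II:} For positive definite $X \in \mathcal{F}_G(S)$, let $\Omega_X \in \LG$ solve the linear equations $X - X\Omega_X X \in \LG^\perp$. Apply the update
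\begin{equation} \label{eq:newton}
X \leftarrow X + \frac{X - X \Omega_X X}{1+\nu}, \qquad \nu = \sqrt{\tr\{(I - X\Omega_X)^2\}},
\end{equation}
a predetermined number of times, and return $\Omega_X$ on the original scale.

\medskip
\noindent
The update (\ref{eq:newton}) is the damped Newton step of \citet{NN:1994} for the determinant. It makes sense for every graph and costs $O((p+|E|)^3)$ operations. The following form of their analysis is proved in Supplemental Section C for completeness.

\begin{lem} \label{lem:newton}
Let $G$ be any graph and $0 < \epsilon \le 1$. If the starting point $X \in \mathcal{F}_G(S)$ satisfies $\log\det\hS - \log\det X \le K$, then $\gap(\Omega_X;S) \le \epsilon$ after $\lceil 40K \rceil + \lceil \log_2\log_2(4/\epsilon) \rceil$ updates.
\end{lem}

Step I guarantees $K \le 2p^2$ whatever the input. This gives the next result, also proved in Supplemental Section C.

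\begin{thm}[Treewidth two] \label{thm:two}
Let $G$ have treewidth at most two and let $0 < \epsilon \le 1$. A program which uses only arithmetic and square roots, and has length $O(p^5 + p^3 \log\log(4/\epsilon))$, achieves $\gap(\tO(S);S) \le \epsilon$ for every $S \succ 0$.
\end{thm}

\subsection{Treewidth three and beyond}

One might hope that a few more operations would handle each larger treewidth. Our main theorem (proof in Supplemental Section D) shows that this fails at the very next value.

\begin{thm}[No closed-form approximation] \label{thm:main}
For each $m \ge 2$ there is a planar graph $H_m$, of treewidth three and with $O(m)$ vertices, having the following property. If $G$ contains $r \ge 1$ vertex-disjoint induced models of $H_m$, then every closed-form estimator of degree $2^m$ for $G$, of any length, satisfies
$$
\liminf_{\kappa \to \infty} \frac{\Gap(\tO,\kappa)}{\log \kappa} \; \ge \; \frac{r}{4}.
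$$
\end{thm}

We describe the argument informally. For $a > 0$ let $\xi(a)$ be the positive solution of
\begin{equation} \label{eq:xi}
\xi^{2^m} (\xi + 2) = a (2\xi + 1).
\end{equation}
This number can be isolated by $O(m)$ linear matrix inequalities of size two, arranged so that only three variables need to be remembered at a time. We store these variables on the sides of a triangle, and build each inequality by subdividing triangles. The result is a family of inputs $S(a,t)$, rational in $a$ and $t$. Over its completion set one missing entry $h$ varies by at least a multiple of $\sqrt{t}$. For a second missing entry $f$, the combination $f - \xi(a) h$ varies by only $O(t)$.

Any matrix comparable to the MLE describes the shape of the completion set. A linear solve therefore extracts from it a number that tends to $\xi(a)$ as $t \to 0$. We show that limits of closed-form expressions are again closed-form expressions of the same degree. On the other hand, $\xi$ has no such expression, because (\ref{eq:xi}) has the full symmetric group as its Galois group.

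\begin{remark}
Every semialgebraic function is piecewise a root of a polynomial of bounded degree. Hence Theorem \ref{thm:main} survives, for large $m$, the addition of any finite library of semialgebraic subroutines. An example is an exact MLE solver for all graphs up to a given size.
\end{remark}

\subsection{Examples and illustrations}

\noindent
{\it Example 1 (cycle).} A cycle of length at least four is non-decomposable and has treewidth two. By Theorem \ref{thm:arith}, CCA has unbounded gap under every vertex ordering. By Theorem \ref{thm:two}, midpoint completion has gap at most $\epsilon$ on all inputs.

\medskip
\noindent
{\it Example 2 (grid).} A planar graph on $q$ vertices is a minor of a square grid of side $O(q)$ \citep{RST:1994}. Every minor of the grid of side $b$ is an induced minor of the grid of side $2b-1$. Indeed, the larger grid contains the smaller one, with each edge subdivided, as an induced subgraph, and an edge can be removed by removing its subdividing vertex. Thus a square block of side $O(m)$ contains an induced model of $H_m$. Tile a square grid on $p$ vertices with such blocks, taking $m = \lceil \log_2 D \rceil$. Theorem \ref{thm:main} then gives an absolute constant $c>0$ such that every closed-form estimator of degree $D$ satisfies
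$$
\liminf_{\kappa \to \infty} \frac{\Gap(\tO,\kappa)}{\log \kappa} \ge \frac{c\,p}{(\log D)^2} \qquad \mbox{for } 4 \le D \le 2^{c\sqrt{p}}.
$$
For the diagonal estimator the left side is at most $p$. By this worst-case measure, and for fixed $D$, a closed-form estimator on a large grid improves on ignoring all edges by at most a constant factor.

\medskip
\noindent
{\it Example 3 (bounded degree).} \citet{Korhonen:2023} proved that for all $b$ and $d$, every graph of maximum degree at most $d$ and sufficiently large treewidth has the grid of side $b$ as an induced minor. Hence, for given $d$ and $D$, the graphs of maximum degree at most $d$ which admit a closed-form estimator of degree $D$ with bounded gap have bounded treewidth.

\medskip
\noindent
Table \ref{tab:summary} collects the conclusions of this section.

\begin{table}[h]
\centering
\begin{tabular}{|l||c|c|c|}
\hline
Graph & Arithmetic & Square roots & Degree $2^m$ \\
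\hline\hline
Decomposable & exact & exact & exact \\
Non-decomposable, treewidth two & unbounded & any $\epsilon>0$ & any $\epsilon>0$ \\
$H_m$ is an induced minor & unbounded & unbounded & unbounded \\
\hline
\end{tabular}
\caption{Worst-case likelihood gap attainable by a program of fixed length, according to the operations allowed.}
\label{tab:summary}
\end{table}

\section{Statistical properties} \label{sec:stat}

Let ${\bf Y}_1, \ldots, {\bf Y}_n$ be independent $N_p({\bf 0},\Sigma)$ vectors with $\Sigma \succ 0$, and let $S = n^{-1} \sum_i {\bf Y}_i {\bf Y}_i^T$. The {\it excess loss} of an estimate $\Omega$ is $\gap(\Omega;\Sigma)$. It equals twice the amount by which the Kullback--Leibler loss of $\Omega$ exceeds that of the best element of $\PG$, and it is meaningful whether or not $G$ is the true graph. The inputs in Theorem \ref{thm:main} are finely tuned, so one might expect sampling noise to destroy them. The next result (proof in Supplemental Section E) shows that it does not.

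\begin{thm}[Misspecified and correctly specified graphs] \label{thm:stat}
\mbox{}
\begin{enumerate}[(a)]
\item Let $G$, $m$ and $r$ be as in Theorem \ref{thm:main}, and let $n \ge 1$. Let $\tO$ be computed by a closed-form program of degree $2^m$ from the observations and finitely many auxiliary random numbers, which are independent of the data and have a fixed law. There are covariance matrices $\Sigma_t$, with condition numbers $\kappa_t \to \infty$ as $t \to 0$, such that
$$
P_{\Sigma_t} \left( \gap(\tO;\Sigma_t) \ge \frac{r}{5} \log \kappa_t \right) \to 1.
$$
\item For every $G$ and $\Sigma$, the MLE satisfies $\gap(\hO;\Sigma) \le 3p\eta$ on the event that $\eta := \norm{\Sigma^{-1/2} S \Sigma^{-1/2} - I}_2 \le 1/2$. For fixed $G$ its excess loss therefore tends to zero in probability as $n \to \infty$, uniformly in $\Sigma$.
\item Let $G$ be any graph, suppose $\Sigma^{-1} \in \PG$, and let $n$ be at least the largest clique size of a decomposable cover. Start (\ref{eq:newton}) at the covariance MLE for that cover. For $0<\epsilon,\delta<1$, a predetermined number $O(p\log(2p/\delta) + \log\log(4/\epsilon))$ of updates gives $\gap(\Omega_X;S) \le \epsilon$ with probability at least $1-\delta$. The implied constant is absolute.
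\end{enumerate}
\end{thm}

The starting point in part (c) is the intermediate estimator of CCA. For a correct graph, that estimator is thus a fixed number of linear solves away from the MLE, with no assumption on the eigenvalues of $\Sigma$.

\begin{remark}
The lower bounds of Theorems \ref{thm:main} and \ref{thm:stat}(a) concern a fixed program as the condition number grows, and the point at which they take effect depends on the program. This is unavoidable, since Lemma \ref{lem:newton} applies to $X=S$ with $K = p\log\kappa$. They do not conflict with the guarantees of \citet{KRRZ:2024}, which assume a correct graph and bounded eigenvalues. We also do not classify the individual graphs of treewidth three or more that admit a closed-form approximation.
\end{remark}

\newpage
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\thelem}{S.\arabic{lem}}
\setcounter{equation}{0}
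\setcounter{lem}{0}

\begin{center}
{\large\bf SUPPLEMENTAL MATERIALS}
\end{center}

\section*{Section A: Two lemmas on completion sets}

For $\Omega \succ 0$, give $\LG^\perp$ the inner product $\tr(\Omega Z \Omega Z')$, with norm $\norm{\cdot}_\Omega$. Write $\langle \cdot,\cdot \rangle^*_\Omega$ and $\norm{\cdot}^*_\Omega$ for the dual inner product and norm on linear forms. The {\it width} of a linear form is the difference between its maximum and its minimum over $\mathcal{F}_G(S) - S$. Part (a) below is the standard ellipsoidal property of an analytic center.

\begin{lem} \label{lem:basic}
Let $S \succ 0$.
\begin{enumerate}[(a)]
\item Every $X \in \mathcal{F}_G(S)$ satisfies $X \preceq p\hS$. Every linear form $g$ on $\LG^\perp$ satisfies $2\norm{g}^*_{\hO} \le \width(g) \le 2p \norm{g}^*_{\hO}$.
\item If $S$ is block diagonal for a partition $W_1, \ldots, W_s$ of $V$, then for $\Omega \in \PG$ we have $\gap(\Omega;S) \ge \sum_j \gap(\Omega_{W_j}; S_{W_j})$. The $j^{th}$ term refers to principal submatrices and to the subgraph induced on $W_j$.
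\end{enumerate}
\end{lem}

\noindent
{\it Proof:} (a) The matrix $\hO^{1/2} X \hO^{1/2}$ is positive semidefinite with trace $p$. Hence $X \preceq p \hS$ and $\|X-\hS\|_{\hO}^2 \le p^2 - p$. Conversely, $\hS + Z \succeq 0$ whenever $\norm{Z}_{\hO} \le 1$. So $\mathcal{F}_G(S)$ lies between the balls of radii $1$ and $p$ about $\hS$.

(b) Fischer's inequality $\det\Omega \le \prod_j \det\Omega_{W_j}$ gives $\ell_S(\Omega) \ge \sum_j \ell_{S_{W_j}}(\Omega_{W_j})$, with equality for block diagonal $\Omega$. The minimum of $\ell_S$ is therefore the sum of the minima for the blocks. \hfill$\Box$

\medskip
Suppose that $G$ comes with a decomposable cover and with a vector $v_i$ for each vertex. Let $S_0$ be the Gram matrix of these vectors. A {\it relation} is a vector $w \in \R^V$, supported on a clique of the cover, with $\sum_i w_i v_i = 0$. Call $Z \in \LG^\perp$ {\it $t$-admissible} if
\begin{equation} \label{eq:adm}
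w^T Z w \ge -t \norm{w}^2 \quad \mbox{for every relation } w.
\end{equation}

\begin{lem} \label{lem:adm}
(a) If $Z \in \LG^\perp$ and $S_0 + tI + Z \succeq 0$, then $Z$ is $t$-admissible. (b) If $Z$ is $0$-admissible, there is $c>0$ such that for all $0 < t \le 1$, some element of $\mathcal{F}_G(S_0+tI)$ agrees with $S_0 + tI + c\sqrt{t}\,Z$ on all edges of the cover.
\end{lem}

\noindent
{\it Proof:} Part (a) holds because $w^TS_0w=0$. For (b), let $\sigma>0$ be a lower bound for the non-zero eigenvalues of the clique submatrices of $S_0$. Write a vector supported on a clique as $w+y$, where $w$ is a relation on that clique and $y$ is orthogonal to all such relations. With $\beta = c\norm{Z}_2$, the quadratic form of $S_0+tI+c\sqrt{t}Z$ at $w+y$ is at least
$$
\sigma \norm{y}^2 + t\norm{w}^2 - \beta\sqrt{t} \left( 2\norm{w}\norm{y} + \norm{y}^2 \right) \ge (\sigma - \beta^2 - \beta) \norm{y}^2.
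$$
This is non-negative for small $c$, and the completion theorem applies. \hfill$\Box$

\section*{Section B: Proof of Theorem \ref{thm:arith}}

For decomposable $G$ the MLE is itself arithmetic \citep{Lauritzen:1996}. Otherwise let $1,2,\ldots,q$ be a chordless cycle with $q \ge 4$. We take the input to be block diagonal and equal to the identity off this cycle. By Lemma \ref{lem:basic}(b) we may then assume that $G$ is the cycle.

We use a degenerate configuration of the type studied by \citet{Tanigawa:2017}. Let $v_1,v_2$ be orthonormal, let $v_3 = \cdots = v_q = v_1+v_2$, and put $S = S_0+tI$ for $0<t\le 1$. Then $\operatorname{cond}(S) \le C_0/t$ for a constant $C_0$. Let $w = (1,1,-1,0,\ldots,0)^T$. We claim that
\begin{equation} \label{eq:sqrt}
w^T \hS w \asymp \sqrt{t}.
\end{equation}
For $X = S+Z \in \mathcal{F}_G(S)$ we have $w^TXw = 3t - 2Z_{13}$ and $Z_{13} = X_{13}-X_{1q}$. Write $X$ as the Gram matrix of vectors $x_i$. Consecutive vectors among $x_3, \ldots, x_q$ are at distance $\sqrt{2t}$, so $Z_{13} = O(\sqrt{t})$. This proves the upper bound. For the lower bound use the cover with cliques $\{1,j,j+1\}$. Its relations are the multiples of $w$ and of the differences of the $j^{th}$ and $(j+1)^{th}$ coordinate vectors, $j \ge 3$. Hence the matrix with $Z_{13}=Z_{31}=-1$ and zeros elsewhere is $0$-admissible. Lemma \ref{lem:adm}(b) gives $X \in \mathcal{F}_G(S)$ with $w^TXw \ge 2c\sqrt{t}$, and $X \preceq q\hS$ completes the proof of (\ref{eq:sqrt}).

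Put $R(t) = w^T \tO(S)^{-1} w$. The ratio $w^T\hS w/R(t)$ lies between the extreme eigenvalues of $\hS\tO$. Since $\psi(\lambda) \ge |\log\lambda| - 1$, equations (\ref{eq:gap}) and (\ref{eq:sqrt}) give
\begin{equation} \label{eq:half}
\gap(\tO(S);S) \ge \left| \log R(t) - \tfrac12 \log t \right| - C_1,
\end{equation}
where $C_1$ depends only on $G$.

\medskip
\noindent
(a) Along each path of the program, the registers are rational functions of $t$. So all small $t$ follow the same path. Either the gap is infinite for all small $t$, or $R(t) \asymp t^j$ for an integer $j$. Now take $t = C_0/\kappa$ in (\ref{eq:half}) and use $|j-\frac12| \ge \frac12$.

\medskip
\noindent
(b) The lower bound is a degree count of the kind used for square roots by \citet{MST:1989}. Suppose that a program of length $T$ has gap at most $1$ for $C_0/\kappa \le t \le 1$. It has $O(3^T)$ nodes, and its registers are rational functions of degree at most $2^T$. The non-zero functions whose signs are tested, together with the functions $R$ at the leaves, have at most $B = O(6^T)$ complex zeros and poles $z$, counted with multiplicity. Hence $\log t$ ranges over some interval of length at least $\log(\kappa/C_0)/(B+1) - 2$ that stays at distance at least $1$ from every $\log|z|$. On this interval a single path is followed, and each $|t-z|$ is within a factor $2$ of $\max(t,|z|)$. So $\log R(t) = j\log t + \mbox{constant} + O(B)$ there, with $j$ an integer. By (\ref{eq:half}) the interval has length $O(B)$. Thus $\log\kappa = O(B^2)$, and $T$ is at least a multiple of $\log\log\kappa$.

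For the upper bound we use a theorem of \citet{Renegar:1992}. Consider a system of polynomial equations and inequalities of fixed size and degree, with its coefficients as input. If it has a unique solution, of norm at most $L$, then an arithmetic program of length $O(\log\log(3+L/\delta))$ finds a point within $\delta$ of that solution. Divide $S$ by $S_{11}$, so that its eigenvalues lie in $[1/\kappa,\kappa]$. Since $\tr(S\hO)=p$ and $\tr\hS = \tr S$, the eigenvalues of $\hO$ lie in $[1/(p\kappa), p\kappa]$. The MLE is the unique $\Omega \in \LG$ with positive leading principal minors and $\operatorname{adj}(\Omega) - \det(\Omega) S \in \LG^\perp$. So in $O(\log\log\kappa)$ steps we obtain an element of $\LG$ within $1/(2p\kappa)$ of $\hO$ in Frobenius norm. For it, $\sum_i(\lambda_i-1)^2 \le 1/4$ in (\ref{eq:gap}). As $\psi(\lambda) \le (\lambda-1)^2$ for $\lambda \ge 1/2$, its gap is at most $1/4$. \hfill$\Box$

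\section*{Section C: Proofs of Lemma \ref{lem:newton} and Theorem \ref{thm:two}}

\noindent
{\it Proof of Lemma \ref{lem:newton}:} The equations defining $\Omega_X$ are the normal equations for minimizing $\|I - X^{1/2}\Omega X^{1/2}\|_F$ over $\LG$, and $\nu$ is the minimum. Let $e_i$ be the eigenvalues of the residual matrix. Orthogonality of the residual and the fit gives $\sum e_i = \sum e_i^2 = \nu^2$. Put $s = 1/(1+\nu)$, so that $|se_i| \le 1-s$. The updated matrix $X^+$ is positive definite and lies in $\mathcal{F}_G(S)$. From $\log(1+u) \ge u - u^2/(2-2|u|)$ we get
$$
\log\det X^+ - \log\det X = \sum_i \log(1+se_i) \ge \frac{\nu^2}{2(1+\nu)},
$$
which is at least $1/40$ when $\nu \ge 1/4$. So at most $40K$ iterates have $\nu \ge 1/4$.

The eigenvalues of $X^+\Omega_X$ are $(1+se_i)(1-e_i)$. Using $\Omega_X$ as a trial point at $X^+$ gives $\nu^+ \le (1-s)\nu + s\nu^2 \le 2\nu^2$. Once $\nu<1/4$, a further $j$ updates therefore give $2\nu \le 2^{-2^j}$. Finally, for $\nu \le 1/2$ we have $\Omega_X \in \PG$, and $\ell_S(\hO) \ge p + \log\det X$ yields $\gap(\Omega_X;S) \le \sum_i \psi(1-e_i) \le \nu^2$. \hfill$\Box$

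\medskip
\noindent
{\it Proof of Theorem \ref{thm:two}:} Diagonal rescaling preserves the gap, and we may assume $p \ge 2$. The cover in Step I is a $2$-tree. It has $2p-3$ edges, and it can be reduced to any prescribed edge by repeatedly deleting a vertex which has exactly two neighbors, these being adjacent.

To find the feasible interval for a given edge, attach a one-point interval to each edge whose entry is fixed, and attach $[-1,1]$ to the other edges of the cover. Reduce the cover to the given edge. When deleting a vertex $k$ with neighbors $i$ and $j$, intersect the interval $I_{ij}$ with
$$
\left\{ z : |z-xy| \le \sqrt{(1-x^2)(1-y^2)} \mbox{ for some } x \in I_{ik}, \; y \in I_{jk} \right\}.
$$
The inequality says that the correlation matrix on $\{i,j,k\}$ is positive semidefinite, so this set is an interval. With $x=\cos\alpha$ and $y = \cos\beta$ it reads $\cos(\alpha+\beta) \le z \le \cos(\alpha-\beta)$. Hence the upper endpoint is $1$ if $I_{ik}$ meets $I_{jk}$, and is otherwise attained at a corner of $I_{ik} \times I_{jk}$. The lower endpoint is $-1$ if $I_{ik}$ meets $-I_{jk}$, and is otherwise attained at a corner. By the completion theorem, the last remaining interval is the required one. All midpoints are thus found in $O(p^2)$ operations.

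The function $(\det X)^{1/p}$ is concave and non-negative on the current completion set. Join its maximizer to a completion whose entry at the current edge is the endpoint on the other side of the midpoint. The segment meets the midpoint value at a point that gives weight at least $1/2$ to the maximizer. So fixing one entry reduces the maximum by at most a factor $2$. At the end of Step I we have $X \succ 0$ and $\log\det\hS - \log\det X \le p(2p-3)\log 2 \le 2p^2$. Computing $X$ costs $O(p^3)$ operations, as does each update, and Lemma \ref{lem:newton} finishes the proof. \hfill$\Box$

\section*{Section D: Proof of Theorem \ref{thm:main}}

Fix $m \ge 2$, and put $M = 2^m$ and $\rho(x) = x^M(x+2)/(2x+1)$. Then
\begin{equation} \label{eq:rho}
\frac{\rho'(x)}{\rho(x)} = \frac{M(x+2)(2x+1) - 3x}{x(x+2)(2x+1)}.
\end{equation}
So $\rho$ is an increasing bijection of $(0,\infty)$, and its inverse is the function $\xi$ of (\ref{eq:xi}). Since $\rho(1/x) = 1/\rho(x)$, we have $\xi(1/a) = 1/\xi(a)$.

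\subsection*{D.1 \; Construction of $H_m$}

\begin{lem} \label{lem:graph}
There is a graph $H_m$ with $O(m)$ vertices, in which $12$ and $13$ are non-edges, together with a planar decomposable cover with cliques of size at most four and vectors $v_i$ with coordinates in $\mathbb{Q}[a,1/a]$, such that for every $a>0$:
\begin{enumerate}[(i)]
\item some $0$-admissible $Z$ has $Z_{12}=1$;
\item every $t$-admissible $Z$ satisfies $|Z_{13} - \xi(a) Z_{12}| \le Ct$, where $C$ depends only on $m$ and $a$.
\end{enumerate}
\end{lem}

\noindent
{\it Proof:} We grow a triangulation of the sphere. Start with a tetrahedron on the vertices $1,2,3,4$, which carry standard basis vectors. A move inserts a vertex into a face and joins it to the three corners. The new vector is either a linear combination of the corner vectors or is {\it fresh}, that is, a standard basis vector not used before. Some edges are declared {\it fixed} when they are created. These form $H_m$, so $Z$ vanishes on them. The triangulation is planar and decomposable, and serves as the cover. Its maximal cliques are the first tetrahedron and one further tetrahedron for each move.

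A face is {\it regular} if its three vectors are linearly independent. Its {\it content} is the triple of entries of $Z$ on its sides. Consider a list of homogeneous linear equations, linear inequalities and $2\times 2$ linear matrix inequalities in some entries of $Z$. We say that a sequence of moves {\it imposes} the list if two conditions hold. First, every exact solution of the list extends to the other new edges so that the new cliques satisfy (\ref{eq:adm}) with $t=0$. Second, (\ref{eq:adm}) forces every item of the list to hold up to an error $O(t)$, which for a matrix inequality refers to the smallest eigenvalue. Because all items are linear in $Z$, an imposed equation may be substituted into other imposed conditions. We describe four operations on a regular face $ijk$.

\medskip
\noindent
{\bf Operation 1 (inequality in two variables).} Suppose $jk$ is fixed. Insert $l$ with $v_l = v_i + \alpha v_j + \beta v_k$, and fix all three new edges. The relations on the new clique are the multiples of $(1,\alpha,\beta,-1)$. This imposes $\alpha Z_{ij} + \beta Z_{ik} \ge 0$.

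\medskip
\noindent
{\bf Operation 2 (equation in two variables).} Suppose $jk$ is fixed and $\lambda \ne 0$. Insert $l$ with $v_l = (v_i + \lambda v_j + v_k)/2$, and fix $jl$ and $kl$. The new clique imposes $\lambda Z_{ij} + Z_{ik} - 2Z_{il} \ge 0$. The faces $ijl$ and $ikl$ are regular. Use Operation 1 in them to impose $Z_{il} - \lambda Z_{ij} \ge 0$ and $Z_{il} - Z_{ik} \ge 0$. The three left sides add up to zero, so together they impose $Z_{ik} = \lambda Z_{ij}$.

\medskip
\noindent
{\bf Operation 3 (relay).} Let $\lambda\mu \ne 0$. Insert $l$ so that $ikl$ and $jkl$ are regular, and fix $kl$. Use Operation 2 in these two faces to impose $Z_{il} = \lambda Z_{ik}$ and $Z_{jl} = \mu Z_{jk}$. The face $ijl$ is still unused, and its content is $(Z_{ij}, \lambda Z_{ik}, \mu Z_{jk})$. We need three choices of $v_l$.

\begin{enumerate}[(a)]
\item If $v_l$ is fresh, nothing more is imposed and $ijl$ is regular. This rescales the content.

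\item If $v_l = v_i + \alpha v_j + \tau v_k$ with $\alpha\tau \ne 0$, all three new faces are regular. After substitution, the clique $ijkl$ imposes
$$
\alpha Z_{ij} + (\tau - \lambda) Z_{ik} + \alpha(\tau-\mu) Z_{jk} \ge 0.
$$
Any non-trivial linear inequality on the content has this form. Name the corners so that $Z_{ij}$ has a non-zero coefficient, then choose $\tau \ne 0$ so that the required $\lambda$ and $\mu$ are non-zero. The rescaled content remains available on $ijl$. By repetition we can therefore impose any finite list of linear inequalities and equations on the content of a regular face.

\item Take $v_l = v_i + v_j$ and $\lambda=\mu=1$. Insert a further vertex $o$ into $ijl$, with $v_o = v_i - v_j$, and fix its three edges. The relations on $(i,j,l,o)$ form a plane, which contains
$$
(1,-1,0,-1), \qquad (2,0,-1,-1), \qquad (0,-2,1,-1).
$$
At these vectors $w^TZw$ equals $-2Z_{ij}$, $-4Z_{il}$ and $-4Z_{jl}$. Hence the content determines, and is determined by, the restriction of the quadratic form to this plane. The only relation on $ijkl$, up to scale, lies in the same plane and adds nothing. So we have imposed $A_0(z) \succeq 0$ on the content $z$ of $ijk$, for one particular rational linear isomorphism $A_0$ from $\R^3$ to the symmetric $2 \times 2$ matrices.
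\end{enumerate}

\noindent
{\bf Operation 4 (update).} Insert a fresh vertex $l$ and fix none of its edges. All new faces are regular. Impose $Z_{jl} = Z_{kl} = Z_{jk}$ in $jkl$, and impose any available condition on $(Z_{ik}, Z_{il}, Z_{kl})$ in $ikl$. The unused face $ijl$ has content $(Z_{ij}, Z_{il}, Z_{jk})$. Thus we can replace any one coordinate of the content by a new one, which is tied to the old one and to any second coordinate by a condition of our choice.

Choosing the condition $Z_{il} = \alpha Z_{ik} + \beta Z_{kl}$ gives scalings and shears, which generate $GL_3(\mathbb{Q})$. Combining them with Operation 3(c), we can impose $A(z) \succeq 0$ on a regular face for {\it every} rational linear isomorphism $A$. Such matrix inequalities are then available in Operation 4 as well. The number of moves needed for a given condition does not depend on the vectors at the corners of the face.

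\medskip
\noindent
{\bf Assembly.} In the first tetrahedron fix only the edge $34$. Write $h = Z_{12}$, $x = Z_{13}$ and $u = Z_{23}$. In the face $124$ impose $Z_{14} = Z_{24} = h$, and in the face $123$ impose
\begin{equation} \label{eq:link}
\begin{pmatrix} x & h \\ h & u \end{pmatrix} \succeq 0.
\end{equation}
The face $134$ has content $(x,0,h)$. Update it to $(x,y_0,h)$ with $y_0=x$. Then update the middle coordinate $m$ times, rescale it by $1/a$ using Operation 3(a), and close with one more matrix inequality. In this way impose
\begin{equation} \label{eq:chain}
\begin{pmatrix} y_{j+1} & y_j \\ y_j & h \end{pmatrix} \succeq 0 \quad (0 \le j < m), \qquad
\begin{pmatrix} (2h - y_m/a)/3 & h \\ h & x+2h \end{pmatrix} \succeq 0.
\end{equation}
Do the same in the face $234$, with $u$ and $1/a$ in place of $x$ and $a$. This takes $O(m)$ moves. The parameter $a$ enters only as $\lambda = a^{\pm 1}$ in Operation 2. So the graph does not depend on $a$, and all coordinates lie in $\mathbb{Q}[a,1/a]$.

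Write $\xi = \xi(a)$ and $\xi_j = \xi^{2^j}$. Take $h=1$, $x=\xi$, $u=1/\xi$ and $y_j = \xi_j$, with the values $1/\xi_j$ in the second chain. By (\ref{eq:xi}) we have $(2-\xi_m/a)/3 = 1/(\xi+2)$. Hence every matrix in (\ref{eq:link}) and (\ref{eq:chain}) is positive semidefinite of rank one, and the same holds in the second chain. This proves (i).

For (ii), put $\delta_j = y_j/\xi_j - h$. Evaluate the quadratic forms in (\ref{eq:chain}) at $(1,-\xi_j)$ and at $(\xi+2,-1)$ respectively. This gives
$$
\delta_{j+1} \ge 2\delta_j - O(t), \qquad \delta_m \le \theta\,\delta_0 + O(t), \qquad \theta = \frac{3\xi}{(\xi+2)(2\xi+1)} < 1.
$$
Therefore $(2^m - \theta)\delta_0 \le O(t)$, that is, $x/\xi - h \le O(t)$. The second chain gives $\xi u - h \le O(t)$. Evaluating (\ref{eq:link}) at $(1,-\xi)$ gives $(x/\xi - h) + (\xi u - h) \ge -O(t)$. Hence $|x - \xi h| = O(t)$. \hfill$\Box$

\subsection*{D.2 \; The function $\xi$ has no closed form}

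All functions computed by closed-form programs are definable in $\R_{\mathrm{an},\exp}$, the real field with the exponential and the restricted analytic functions. This structure is o-minimal and has analytic cell decomposition \citep{DM:1994}. We use three consequences. A definable subset of $\R$ is a finite union of points and intervals. A definable function of one variable is piecewise analytic and has one-sided limits in $[-\infty,\infty]$. Definable sets are Borel.

Call a subfield of $\R$ {\it $M$-closed} if it is closed under the operations of Definition \ref{def:program} with $D=M$. The next proof follows the classical Liouville--Ritt argument; see \citet{Khovanskii:2014}.

\begin{lem} \label{lem:galois}
Fix finitely many real constants, and let $\K_a$ be the smallest $M$-closed field containing them and $a$. Then $\xi(a) \notin \K_a$ for all but countably many $a>0$.
\end{lem}

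\noindent
{\it Proof:} We first show that $P(x) = x^M(x+2) - a(2x+1)$ has Galois group $\mathfrak{S}_{M+1}$ over $\mathbb{C}(a)$. This is the monodromy group of the rational map $\rho$, so it is transitive. The fiber over $0$ contributes an $M$-cycle, so it is doubly transitive. The numerator in (\ref{eq:rho}) is a quadratic that is positive at $-2$ and $-1/2$ and negative at $-1$. It therefore has simple roots $x_- < x_+$ in $(-2,-1/2)$. These are the only critical points of $\rho$ besides $0$ and $\infty$. On $[x_-,x_+]$ the map $\rho$ is finite, non-zero and strictly monotone. So $x_+$ is the only critical point in its fiber, and it contributes a transposition. A doubly transitive group containing a transposition is the symmetric group.

Each element of $\K_a$ is the value at $a$ of one of countably many branch-free programs. If the lemma fails, one of them agrees with $\xi$ at infinitely many points. It then agrees with $\xi$ on an interval, on which we may take all its registers to be analytic. Work in an algebraic closure of the field of meromorphic germs at a point of this interval. The derivation $d/da$ extends uniquely to it, with constant field $\mathbb{C}$. The program gives a tower of differential fields $\mathbb{C}(a) = F_0 \subseteq \cdots \subseteq F_s$ with $\xi \in F_s$. Each $F_{j+1}$ is obtained from $F_j$ by adjoining one of the following:
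\begin{itemize}
\item an element $\vartheta$ with $\vartheta' \in F_j$, for $\log$ and $\arctan$;
\item an element $\vartheta$ with $\vartheta'/\vartheta \in F_j$, for $\exp$, and for the sine through a complex exponential;
\item all the roots of a polynomial of degree at most $M$.
\end{itemize}

We claim that the Galois group of $P$ over each $F_j$ contains the alternating group $\mathfrak{A}_{M+1}$. Adjoining a transcendental $\vartheta$ does not change the group. Let $\vartheta$ be algebraic of degree $d$. In the first case $\operatorname{Tr}\vartheta - d\vartheta$ has derivative zero, so $\vartheta \in F_j$. In the second case $\vartheta^d/\operatorname{Norm}\vartheta$ has derivative zero, so $\vartheta^d \in F_j$. Thus every algebraic step is a Galois extension whose group is cyclic or has order at most $M!$. Such a step replaces the group of $P$ by a normal subgroup, with a quotient that is cyclic or has order at most $M! < (M+1)!/2$. This subgroup cannot be trivial. Since $M+1 \ge 5$, it contains $\mathfrak{A}_{M+1}$, which proves the claim. Hence $P$ is irreducible over $F_s$, contradicting $\xi \in F_s$. \hfill$\Box$

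\subsection*{D.3 \; Limits of closed-form expressions}

The principle that a limit creates no new constants is familiar from the computation of exp-log limits \citep{Shackell:1990}. We need a version that also keeps track of the degree.

\begin{lem} \label{lem:limit}
Let $\K$ be $M$-closed. Suppose $\phi(t)$ is computed for all small $t>0$ by a closed-form program of degree $M$ with constants in $\K$. Then $\phi(t)$ has a limit in $\K \cup \{\pm\infty\}$ as $t \to 0$.
\end{lem}

\noindent
{\it Proof:} We use the following facts about the field $\mathbb{T}$ of logarithmic-exponential series \citep{DMM:1997, DMM:2001}.
\begin{itemize}
\item $\mathbb{T}$ is an elementary extension of $\R_{\mathrm{an},\exp}$.
\item $\mathbb{T}$ is a directed union of Hahn series fields $\R((\mathfrak{G}))$, where the $\mathfrak{G}$ are divisible groups of monomials.
\item The exponential of a purely infinite series (one whose monomials all exceed $1$) is a monomial. There is an infinite monomial $\omega_0$ whose iterated logarithms $\omega_1, \omega_2, \ldots$ are monomials.
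\item At a real number plus an infinitesimal, the exponential and the restricted analytic functions are given by their Taylor series, and so is the logarithm when the real number is positive.
\end{itemize}

Let $\Gamma_0$ be the group generated by the rational powers of the $\omega_i$. Given $\Gamma_j$, let $\mathbb{T}_j$ consist of the elements of $\mathbb{T}$ with coefficients in $\K$ and monomials in $\Gamma_j$. Let $\Gamma_{j+1}$ be generated by $\Gamma_j$ and the exponentials of the purely infinite elements of $\mathbb{T}_j$. By induction, $\Gamma_j$ is divisible and $\log\Gamma_j \subseteq \mathbb{T}_j$. Any finitely many elements of $\mathbb{T}_j$ lie in a Hahn field $\K((\Gamma)) \subseteq \mathbb{T}_j$, where $\Gamma = \Gamma_j \cap \mathfrak{G}$ is divisible. So $\mathbb{T}_j$ is a field, and it is closed under substituting infinitesimals into power series over $\K$.

We check that $\mathbb{T}_\infty = \bigcup_j \mathbb{T}_j$ is closed under the allowed operations. For $\exp$, split the argument into its purely infinite, constant and infinitesimal parts. For $\log$, factor out the leading term. For $\sin$ and $\arctan$, the Taylor coefficients at points of $\K$ lie in $\K$, and for infinite $f$ we use $\arctan f = \pm 2\arctan 1 - \arctan(1/f)$.

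It remains to treat a root $\vartheta \in \mathbb{T}$ of a non-zero polynomial of degree at most $M$ over $\K((\Gamma))$. Since $\R((\Gamma))$ is real closed, $\vartheta \in \R((\Gamma))$. Suppose some coefficient of $\vartheta$ is not in $\K$, and let $c\,\mathfrak{m}$ be the first such term. Subtract the earlier terms and divide by $\mathfrak{m}$. The result is $c$ plus an infinitesimal, and it is again a root of a non-zero polynomial of degree at most $M$ over $\K((\Gamma))$. Divide that polynomial by a coefficient of largest absolute value and take constant terms. This exhibits $c$ as a real root of a non-zero polynomial of degree at most $M$ over $\K$. Then $c \in \K$, a contradiction.

Running the program in $\mathbb{T}$ on the input $1/\omega_0$ therefore gives $\phi(1/\omega_0) \in \mathbb{T}_\infty$. The real limit of $\phi$ exists by o-minimality. If it is a finite number $c$, then $\phi(1/\omega_0) - c$ is infinitesimal, because the extension is elementary. So $c$ is the constant coefficient of an element of $\mathbb{T}_\infty$, and $c \in \K$. \hfill$\Box$

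\subsection*{D.4 \; Recovering $\xi$ from an approximate estimate}

Theorem \ref{thm:main} follows from the next lemma on taking $t$ of order $\kappa^{-1/2}$. The treewidth of $H_m$ is at most three by Lemma \ref{lem:graph}, and then exactly three by Theorem \ref{thm:two}.

\begin{lem} \label{lem:family}
Let $G$ contain $r$ vertex-disjoint induced models of $H_m$. There are positive definite matrices $S(a,t)$, for $a>0$ and $0<t\le 1$, with entries in $\mathbb{Q}[a,1/a,t]$ and the following properties. For fixed $a$, the condition number tends to infinity and is $O(t^{-2})$ as $t \to 0$. If $\Omega(a,t)$ is computed from $(a,t)$ by a closed-form program of degree $M$, then for all but countably many $a$,
\begin{equation} \label{eq:liminf}
\liminf_{t \to 0} \frac{\gap(\Omega(a,t); S(a,t))}{\log(1/t)} \ge \frac{r}{2}.
\end{equation}
\end{lem}

\noindent
{\it Proof:} Let $S_0$ be the Gram matrix of the vectors in Lemma \ref{lem:graph}, which is singular. For an induced model $(B_i)$ with union $W$, let $J$ be the matrix with rows indexed by $W$ in which $J_{vi}$ is $1$ if $v \in B_i$ and $0$ otherwise. Put
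$$
S_W = J (S_0 + tI) J^T + t^2 I.
$$
Let $S(a,t)$ be block diagonal, with one such block for each model and the identity elsewhere. The claims about the condition number are immediate.

Take the constants of the program in Lemma \ref{lem:galois}, and fix $a$ with $\xi = \xi(a) \notin \K_a$. By o-minimality, either the gap is infinite for all small $t$, or $\Omega(a,t) \in \PG$ for all small $t$. Assume the latter. By Lemma \ref{lem:basic}(b) it suffices to obtain the bound $1/2$ for each block. So we suppose that $V=W$.

Choose $b_i \in B_i$. The pairs $b_1b_2$ and $b_1b_3$ are non-edges of $G$. Let $h$ and $f$ be the corresponding coordinate forms on $\LG^\perp$. We claim that
\begin{equation} \label{eq:widths}
\width(h) \ge c\sqrt{t}, \qquad \width(f - \xi h) = O(t).
\end{equation}
Because the model is induced, $X \mapsto JXJ^T + t^2I$ maps $\mathcal{F}_{H_m}(S_0+tI)$ into $\mathcal{F}_G(S_W)$. The first bound now follows by comparing $S_0+tI$ with the completion supplied by Lemmas \ref{lem:graph}(i) and \ref{lem:adm}(b).

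For the second bound, write $X \in \mathcal{F}_G(S_W)$ as a Gram matrix. Its vectors have bounded norms, and adjacent vertices in the same $B_i$ have vectors at distance $\sqrt{2}\,t$. By connectedness, all vectors of $B_i$ are within $O(t)$ of that of $b_i$. Hence $X_{b_ib_j} = (S_0)_{ij} + O(t)$ whenever $i=j$ or $ij$ is an edge of $H_m$. Put $Z_{ij} = X_{b_ib_j} - (S_0)_{ij}$ on the non-edges of $H_m$, and $Z_{ij}=0$ elsewhere. Then $S_0 + Z \succeq -O(t) I$. So $Z$ is $O(t)$-admissible by Lemma \ref{lem:adm}(a), and Lemma \ref{lem:graph}(ii) gives the second bound.

With $\Omega = \Omega(a,t)$, define
$$
\phi(t) = \frac{\langle f,h \rangle^*_\Omega}{\langle h,h \rangle^*_\Omega}.
$$
The dual inner product is obtained by inverting a matrix whose entries are polynomials in $\Omega$ with rational coefficients. So $\phi$ is computed by a closed-form program of degree $M$ with constants in $\K_a$. By Lemma \ref{lem:limit} its limit differs from $\xi$. Hence $|\phi(t) - \xi| \ge c'>0$ for all small $t$.

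Let $\gamma = \gap(\Omega;S_W)$, and let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme eigenvalues of $\hS\Omega$. By (\ref{eq:gap}), $\lambda_{\max} \le 2(1+\gamma)$ and $\lambda_{\min} \ge e^{-1-\gamma}$. Simultaneous diagonalization shows that $\lambda_{\min}\norm{Z}_{\hO} \le \norm{Z}_\Omega \le \lambda_{\max}\norm{Z}_{\hO}$. The Cauchy--Schwarz inequality, Lemma \ref{lem:basic}(a) and (\ref{eq:widths}) now give
$$
c' \le |\phi(t) - \xi| \le \frac{\norm{f-\xi h}^*_\Omega}{\norm{h}^*_\Omega}
\le p\, \frac{\lambda_{\max}}{\lambda_{\min}} \cdot \frac{\width(f-\xi h)}{\width(h)}
\le C (1+\gamma) e^{\gamma} \sqrt{t}.
$$
Thus $\gamma + \log(1+\gamma) \ge \frac12 \log(1/t) - O(1)$, and so $\gamma \ge (\frac12 - o(1)) \log(1/t)$. \hfill$\Box$

\section*{Section E: Proof of Theorem \ref{thm:stat}}

\noindent
(a) Let $L(a,t)$ be the Cholesky factor of the matrix $S(a,t)$ in Lemma \ref{lem:family}. Realize the observations as $L(a,t)\zeta_i$ with standard normal $\zeta_i$, and let $\zeta$ collect the $\zeta_i$ and the auxiliary random numbers. For fixed $\zeta$, the estimate is computed from $(a,t)$ by a closed-form program of degree $M$ with $\zeta$ among its constants. So (\ref{eq:liminf}) fails for only countably many $a$. The set of pairs $(a,\zeta)$ for which it fails is definable, hence Borel. By Fubini's theorem there is an $a$ for which (\ref{eq:liminf}) holds for almost every $\zeta$. Take $\Sigma_t = S(a,t)$ and use $\log\kappa_t \le 2\log(1/t) + O(1)$.

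\medskip
\noindent
(b) Let $\Omega^*$ minimize $\ell_\Sigma$ over $\PG$. We have $(1-\eta)\Sigma \preceq S \preceq (1+\eta)\Sigma$ and $\tr(S\hO) = \tr(\Sigma\Omega^*) = p$. Hence
$$
\ell_\Sigma(\hO) \le \ell_S(\hO) + \frac{p\eta}{1-\eta} \le \ell_S(\Omega^*) + 2p\eta \le \ell_\Sigma(\Omega^*) + 3p\eta.
$$
The law of $\eta$ does not depend on $\Sigma$, and $\eta \to 0$ in probability as $n \to \infty$.

\medskip
\noindent
(c) The covariance MLE $X$ for the cover is almost surely a positive definite element of $\mathcal{F}_G(S)$. Take a perfect elimination ordering of the cover, and let $n_j \le \min(n,p)-1$ be the number of later neighbors of vertex $j$. Then $\det X$ is the product of the sample residual variances of the variables given their later neighbors \citep{Lauritzen:1996}. Since $\Sigma^{-1} \in \PG$, the determinant of $\Sigma$ is the corresponding population product. So $\det X/\det\Sigma = \prod_j (Q_j/n)$, where $Q_j \sim \chi^2_{n-n_j}$. From $\ell_S(\hO) \le \ell_S(\Sigma^{-1})$ we obtain
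$$
\log\det\hS - \log\det X \le \tr(S\Sigma^{-1}) - p - \sum_{j=1}^p \log(Q_j/n).
$$
Here $n\tr(S\Sigma^{-1}) \sim \chi^2_{np}$ and $(n-n_j)/n \ge 1/p$. The usual Chernoff bounds give $P(\chi^2_d \ge 2d+3x) \le e^{-x}$ for $x>0$, and $P(\chi^2_d \le sd) \le \sqrt{es}$ for $0 < s \le 1/e$. Take $x = \log(2/\delta)$ and $s = \delta^2/(4ep^2)$. By a union bound, the right side above is at most an absolute constant times $p\log(2p/\delta)$ with probability at least $1-\delta$. Lemma \ref{lem:newton} completes the proof. \hfill$\Box$

\end{document}
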